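# How normal can normal be?

Claude

*Autonomous unpublished manuscript*

## Best-case rates in graphical projection pursuit

**Abstract.** Let $\Delta(n,d)$ be the infimum, over sets of $n$ points in $\mathbb R^d$, of the mean bounded-Lipschitz distance between a random one-dimensional projection and the standard Gaussian law. As $n\to\infty$, we show that $\Delta$ has order $n^{-1/2}$ if and only if $n$ is at most polynomial in $d$. The exponent stays at $1/2$ whenever $n$ is subexponential in $d$, and $\Delta=n^{-1+o(1)}$ if and only if $n$ is superexponential in $d$. The lower bounds assume nothing about the positions of the points.

## A rate for projections of high-dimensional data

For $x_1,\dots,x_n\in\mathbb R^d$, let $\mu=\frac1n\sum\delta_{x_i}$, and let $\mu_\theta$ be its image under $x\mapsto\langle\theta,x\rangle$. Take $\theta$ uniform on $\mathbb S^{d-1}$ and $Z$ standard normal, and write
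$$\delta(\theta):=d_{BL}(\mu_\theta,Z)=\sup_{\|f\|_\infty+\mathrm{Lip}(f)\le1}\Big|\int f\,d\mu_\theta-\mathbb Ef(Z)\Big|.$$
The limit theorem of Diaconis and Freedman [DF] has the following quantitative form.

**Theorem (Meckes [M1]).** *Normalize the data so that $\frac1n\sum|x_i|^2=d$. Put $A=\frac1n\sum\big||x_i|^2-d\big|$ and $B=\big\|\frac1n\sum x_ix_i^T\big\|_{op}$. Apart from an error of order $(A+2)/(d-1)$, the mean $\mathbb E\delta(\theta)$ is at most $CBd^{-2/9}$.*

**Interpretation:** Some closeness to Gaussian comes for free. Meckes suggests that a projection deserves attention when it is much closer than those of unstructured data. The obvious benchmark is an independent Gaussian sample, for which the distance has order $n^{-1/2}$.

**Question 1:** Could stronger hypotheses on the data push the bound below this benchmark?

**Question 2:** On the line, $n$ points can be placed at distance about $1/n$ from Gaussian. When can one data set do nearly as well on average over all directions?

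## Answers to the two questions

Set $\Delta(n,d):=\inf_{x_1,\dots,x_n\in\mathbb R^d}\mathbb E\delta(\theta)$.

**Theorem 1.** *Let $n\to\infty$, with $d=d(n)\ge1$ arbitrary.*

1. *$\Delta(n,d)\asymp n^{-1/2}$ if and only if $\log n=O(\log 2d)$.*
2. *If $\log n=o(d)$, then $\Delta(n,d)=n^{-1/2+o(1)}$.*
3. *$\Delta(n,d)=n^{-1+o(1)}$ if and only if $(\log n)/d\to\infty$.*

*The rate in part 3 is attained by normalized data with $B=1$ and $A\le\sqrt{3d}$.*

Thus the exponent moves from $1/2$ to $1$ on the scale $\log n\asymp d$. Each part follows from estimates at fixed $n$ and $d$. When $\log n=d^{o(1)}$, we also prove that the lower bound $n^{-1/2-o(1)}$ holds for most individual directions.

## What was known

The upper bounds of [M1] are developed in [M2, M3]. For isotropic measures under a thin-shell condition, Bobkov, Chistyakov and Götze obtained the rate $d^{-1/2}$ up to a logarithm; see [BCG]. The rate $1/d$ holds for isotropic product measures with bounded fourth moments [KS] and for isotropic log-concave measures [H, K].

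The closest lower bounds are those of [BCG]. They use the probability that two independent copies of the vector are close, and they identify the order $d^{-1/2}$, up to logarithms, for several classical orthonormal systems. Their error terms are fixed powers of $1/d$, which swamp $n^{-1/2}$ once $n$ is a high power of $d$. The example in [M3] concerns projections of growing dimension. Theorem 2 below applies to every data set and reaches exponentially small distances. It shows, for instance, that a mean distance $O(d^{-r})$ requires at least a constant times $d^{2r}$ points, for each fixed $r>0$.

The precedents for part 3 come from discrepancy theory. Beck and Chen [BC], for planar convex sets, and Chen and Travaglini [CT], for cubes, found point sets with polylogarithmic $L^1$ half-space discrepancy. Those results treat uniform measures in a fixed dimension. I know of no earlier result locating the dimension at which such a gain becomes possible.

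## Conventions and first estimates

The letters $C,c$ denote positive universal constants, which may change from line to line. Write $L=\log n$, let $g$ have the standard Gaussian law $\gamma$ on $\mathbb R^d$, and put $\hat\mu(\xi)=\int e^{i\langle\xi,x\rangle}d\mu(x)$. The distribution function of $Z$ is $\Phi$. Recall that $d_{BL}\le W_1$, the $L^1$ distance between distribution functions.

**In all the lower bounds, $\mu$ may be any probability measure supported on at most $n$ points.** We abbreviate $\varepsilon=\mathbb E\delta(\theta)$.

Testing against $\cos(ty-\phi)$ gives $|\hat\mu(t\theta)-e^{-t^2/2}|\le(1+t)\delta(\theta)$ for $t\ge0$. Since $|g|$ and $g/|g|$ are independent,
$$\mathbb E\big|\hat\mu(\sqrt a\,g)-e^{-a|g|^2/2}\big|\le(1+\sqrt{ad})\,\varepsilon\qquad(a\ge0).\tag{1}$$
The $\frac1{2n}$-neighborhood of $n$ real numbers has Gaussian measure less than $\frac12$. Testing against $\frac12\min(1,\operatorname{dist}(\cdot,\operatorname{supp}\mu_\theta))$ therefore gives
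$$\delta(\theta)\ge\frac1{8n}\quad\text{for every }\theta.\tag{2}$$

Let $\nu$ and $\Gamma$ be the images of $\mu$ and $\gamma$ under $x\mapsto x/\sqrt d$. Our first lemma says that nearly Gaussian projections confine the data to a shell. This will replace any hypothesis on lengths.

**Lemma A.** *For even $k\ge2$,*
$$\int\big(e^{-|y|^2/2}-e^{-1/2}\big)^k\,d\nu(y)\le C^k\varepsilon+(Ck/d)^{k/2}.$$
*The same bound holds for $\Gamma$, without the first term.*

*Proof.* The function $r\mapsto e^{-r^2/2}$ is 1-Lipschitz. By Gaussian concentration, the integral against $\Gamma$ is thus at most $\mathbb E\big||g|/\sqrt d-1\big|^k\le(Ck/d)^{k/2}$.

The integrand is a linear combination of the functions $e^{-l|y|^2/2}=\mathbb Ee^{i\sqrt l\langle y,g\rangle}$, $0\le l\le k$, whose coefficients have total absolute value at most $2^k$. By (1), its integrals against $\nu$ and $\Gamma$ differ by at most $2^k(1+\sqrt k)\varepsilon$. ∎

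## The square-root barrier – hypercontractivity

**Theorem 2.** *If $2\le n\le e^{cd}$, then*
$$\mathbb E\delta(\theta)\ge c\,n^{-\frac12-\frac{C}{\log(d/\log n)}}.$$

The difficulty is to pass from an $L^2$ lower bound on $\hat\mu-\hat\gamma$ to an $L^1$ lower bound. We will find a degree beyond which the Hermite expansion decays geometrically, and then use the following tool.

**Theorem (Nelson; see [J, Chapter 5]).** *A polynomial $P$ of degree at most $k$ satisfies $\|P(g)\|_4\le3^{k/2}\|P(g)\|_2$.*

*Proof of Theorem 2.* Suppose first that $k\ge2$ is even and
$$n\le\big(d/(C_0k)\big)^{k/2}.\tag{3}$$
We claim that $\varepsilon\ge C^{-k}n^{-1/2}$. The large constant $C_0$ is chosen last, and the constants $C$ do not depend on it.

Let $\nu'$ and $\Gamma'$ be the restrictions of $\nu$ and $\Gamma$ to $S=\{\frac12\le|y|\le2\}$. Off $S$ we have $|e^{-|y|^2/2}-e^{-1/2}|\ge\frac14$. Lemma A and (3) give
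$$\nu(S^c)+\Gamma(S^c)\le C^k\big(\varepsilon+C_0^{-k/2}/n\big).\tag{4}$$
If $\nu(S)<\frac12$, the claim already follows. Assume that $\nu(S)\ge\frac12$.

Put $t=\sqrt k/8$. For a finite positive measure $\lambda$ on $S$, let $b_r(\lambda)$ be the $L^2$ norm of the degree-$r$ Hermite component of $\hat\lambda(tg)$. The generating function of the Hermite polynomials gives
$$b_r(\lambda)^2=\frac{t^{2r}}{r!}\iint\langle y,y'\rangle^r e^{-t^2(|y|^2+|y'|^2)/2}\,d\lambda(y)\,d\lambda(y').$$
For $r\ge k$ we have $|\langle y,y'\rangle|^r\le4^{r-k}\langle y,y'\rangle^k$ on $S\times S$, and $r!\ge k!\,k^{r-k}$. Hence
$$b_r(\lambda)\le4^{-(r-k)}b_k(\lambda)\qquad(r\ge k).\tag{5}$$

Write $\kappa=t^{2k}/k!\ge64^{-k}$. Since $k$ is even, we may bound $b_k(\nu')$ below by its diagonal terms, as in Welch's inequality [W]. The squared masses of the atoms of $\nu'$ sum to at least $1/(4n)$. For $\Gamma'$, we integrate one variable against all of $\Gamma$. The resulting bounds are
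$$b_k(\nu')^2\ge\frac{\kappa\,4^{-k}e^{-k/16}}{4n},\qquad b_k(\Gamma')^2\le\kappa\,2^k(k/d)^{k/2}.$$
By (3), $b_k(\Gamma')\le\frac12b_k(\nu')$ when $C_0$ is large. So $\Psi=\hat\nu'(tg)-\hat\Gamma'(tg)$ satisfies
$$\|\Psi\|_2\ge\tfrac12b_k(\nu')\ge C^{-k}n^{-1/2}.$$

Apply Nelson's inequality to the part of $\Psi$ of degree at most $k$, and separately to each higher component. By (5),
$$\|\Psi\|_4\le3^{k/2}\|\Psi\|_2+3^{k/2}\big(b_k(\nu')+b_k(\Gamma')\big)\sum_{j\ge1}\Big(\frac{\sqrt3}4\Big)^j\le4\cdot3^{k/2}\|\Psi\|_2.$$
Hölder's inequality now gives $\|\Psi\|_1\ge\|\Psi\|_2^3/\|\Psi\|_4^2\ge C^{-k}n^{-1/2}$. On the other hand, (1) and (4) give $\|\Psi\|_1\le C^k(\varepsilon+C_0^{-k/2}/n)$. The claim follows for large $C_0$.

Finally, let $k$ be the least even integer with $k\ge4L/\log(d/L)$. If $d/L$ is large enough, then $k\le4L$ and $d/(C_0k)\ge\sqrt{d/L}$, so (3) holds. Since $k\le2+4L/\log(d/L)$, the claim gives the theorem. ∎

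## Could a few directions be responsible?

A large mean might come from a small set of directions. For moderate $n$ we can exclude this, at a cost which is a power of $\log n$ when $k$ and $p$ below are fixed.

**Theorem 3.** *There is a universal $C_0$ such that, if $0<p<1$, $k\ge2$ is even and $3\le n\le\big(p^4d/(C_0k)\big)^{k/2}$, then*
$$\mathbb P\Big[\delta(\theta)\le\Big(\frac{p^4}{C_0k\log n}\Big)^kn^{-1/2}\Big]<p.$$
*In particular, if $n\to\infty$ and $\log n=d^{o(1)}$, then $\delta(\theta)\ge n^{-1/2-o(1)}$ with probability $1-o(1)$, uniformly over the data.*

**Theorem (Carbery–Wright [CW]).** *A nonzero real polynomial $P$ of degree at most $k$ satisfies $\mathbb P\big[|P(g)|\le s\|P(g)\|_2\big]\le Cks^{1/k}$ for all $s>0$.*

*Proof of Theorem 3.* Call the threshold $\varepsilon_0$, and suppose that $T=\{\delta\le\varepsilon_0\}$ has measure at least $p$. By (2), $1/(8n)\le\varepsilon_0\le p/C_0$. Again the constants $C$ are independent of $C_0$.

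*Long vectors.* Put $u=2\sqrt L$, so that $\mathbb P[|Z|>u]\le n^{-2}$. For $\theta\in T$, a piecewise linear test function gives $\mu_\theta(|s|>u+1)\le C\varepsilon_0$.

The density of $\sqrt d\,\theta_1$ is bounded by a universal constant. So if $|x|>C\sqrt{Ld}/p$, then $\mathbb P[|\langle x,\theta\rangle|\le u+1]\le p/2$, and $|\langle x,\theta\rangle|>u+1$ on at least half of $T$. By Fubini's theorem, such points have total mass at most $C\varepsilon_0$. Delete them, leaving measures $\mu'$ and $\nu'$.

*Short vectors.* For $\theta\in T$ we have $\int\min(1,s^2)\,d\mu_\theta\ge\frac14$. Averaging over $\theta$ and using concavity gives $\int\min(1,|y|^2)\,d\nu\ge p/4$. Hence $\nu'(|y|^2\ge p/8)\ge p/8-C\varepsilon_0\ge p/16$.

Keeping the diagonal terms for $\nu'$, and computing directly for $\Gamma$, we get
$$\Big\|\int y^{\otimes k}d\nu'\Big\|_{HS}\ge(p/16)^kn^{-1/2},\qquad\Big\|\int y^{\otimes k}d\Gamma\Big\|_{HS}\le(2k/d)^{k/4}.$$
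By hypothesis, the second bound is at most half the first. The top Hermite component of $P(g)=\int\langle y,g\rangle^kd(\nu'-\Gamma)$ therefore shows that
$$\|P\|_2\ge\tfrac12\sqrt{k!}\,(p/16)^kn^{-1/2}.\tag{6}$$

*The polynomial is often small.* Put $V=CL/p^2$. Spherical concentration and a union bound show that, outside a set of directions of measure $p/2$, all atoms of $\mu'$ satisfy $|\langle x,\theta\rangle|\le V$. For the remaining $\theta\in T$, test against $\min(|s|,V)^k$. Since $\mathbb E[Z^k;|Z|>V]\le(2k)^{k/2}/n$, we obtain
$$\Big|\int\langle x,\theta\rangle^kd\mu'-\mathbb EZ^k\Big|\le(C\sqrt k\,L/p^2)^k\varepsilon_0.$$
With $\theta=g/|g|$, the quantity $|P(g)|$ is the left side multiplied by $(|g|^2/d)^{k/2}$. Thus $|P(g)|$ obeys a bound of the same form with probability at least $p/4$. By Carbery–Wright,
$$\|P\|_2\le(Ck/p)^k(C\sqrt k\,L/p^2)^k\varepsilon_0.$$
Together with (6), this gives $\varepsilon_0\ge(p^4/(CkL))^kn^{-1/2}$, which is false for large $C_0$.

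For the last assertion, take $p=1/L$ and let $k$ be the least even integer with $k\ge4L/\log d$. The hypothesis eventually holds, and $k\log(C_0kL^5)=o(L)$. ∎

## Doing slightly better than a Gaussian sample

For an independent Gaussian sample, the expected value of $W_1(\mu_\theta,Z)$ is at most $n^{-1/2}\int\sqrt{\Phi(1-\Phi)}$. The constant can be made small once $n$ is a high power of $d$.

**Theorem 4.** *For all $n\ge2$ and $d\ge1$,*
$$\Delta(n,d)\le Cn^{-1/2}\Big(1+\frac{\log n}{\log2d}\Big)^{-1/4}.$$

*Proof.* We adapt the method of control variates, using a small second sample in place of unequal weights. Let $J=\lfloor L/(8\log2d)\rfloor$. If $J=0$, the Gaussian sample suffices, so assume $J\ge1$.

Let $K(x,y)=\sum_{1\le|\beta|\le J}h_\beta(x)h_\beta(y)$, where the $h_\beta$ are the orthonormal Hermite polynomials on $\mathbb R^d$. The sum has $N\le(2d)^J\le n^{1/8}$ terms. Put $n_2=\lceil n^{3/4}\rceil$ and $n_1=n-n_2$. Draw $x_1,\dots,x_{n_1}$ independently from $\gamma$, and set
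$$q=1-\frac1{n_2}\sum_{i\le n_1}K(x_i,\cdot).$$
Then $\int q\,d\gamma=1$ and $\mathbb E\|q-1\|_{L^2(\gamma)}^2=n_1N/n_2^2\le1$. Given this sample, draw the other $n_2$ points independently from the probability measure $\pi$ proportional to $q_+\gamma$. We have
$$\mu-\gamma=\frac1n\sum_{i\le n_1}\big(\delta_{x_i}-\gamma-K(x_i,\cdot)\gamma\big)+\frac1n\sum_{i>n_1}(\delta_{x_i}-\pi)+\frac{n_2}n(\pi-q\gamma).$$
Each of the three terms has mass zero. We bound their expected contributions to $\delta(\theta)$ for a fixed $\theta$.

The measure $\pi-q\gamma$ has total variation at most $2\int q_-\,d\gamma\le2\|q-1\|_2^2$. So the third term contributes at most $2N/n_2\le2n^{-5/8}$.

Every half-space $H$ has $\pi(H)\le\|q\|_2\,\gamma(H)^{1/2}$. Integrating the conditional standard deviation of the distribution function shows that the second term contributes at most $C\sqrt{n_2}/n\le Cn^{-5/8}$.

In the same way, the first term contributes at most $n^{-1/2}\int r(s)\,ds$. Here $r(s)$ is the Gaussian $L^2$ distance from $\mathbf 1_{(-\infty,s]}$ to the polynomials of degree at most $J$. Let $(Z,Z')$ be a Gaussian pair with standard marginals and correlation $e^{-1/J}$. The Hermite expansion gives $r(s)^2\le C\,\mathbb P[Z\le s<Z']$, and so
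$$\Big(\int r\Big)^2\le C\int(1+s^2)r(s)^2ds\le C\,\mathbb E\big[|Z-Z'|(1+Z^2+Z'^2)\big]\le CJ^{-1/2}.$$
Since $n^{-1/8}\le CJ^{-1/4}$, averaging over $\theta$ and choosing a realization finishes the proof. ∎

## Doing much better – mixtures of cubes

**Theorem 5.** *Suppose that $\alpha=(\log n)/d\ge C$. There are $x_1,\dots,x_n\in\mathbb R^d$ with $\frac1n\sum x_ix_i^T=I$ and $A\le\sqrt{3d}$ such that*
$$\mathbb E\delta(\theta)\le\mathbb EW_1(\mu_\theta,Z)\le n^{-1+C\sqrt{(\log\alpha)/\alpha}}.$$

Call a linear image in $\mathbb R^d$ of the uniform law on $[-1,1]^D$ a *$D$-cube*. We first discretize mixtures of cubes, and then approximate $\gamma$ by a short mixture. The first step uses randomly shifted arithmetic progressions, a standard device in numerical integration [CP].

**Lemma B.** *Let $\rho$ be a convex combination of $M$ $D$-cubes, and let $1<p\le2$. There is a random data set of $n$ points in the support of $\rho$ whose empirical measure satisfies, for every $\xi$,*
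$$\mathbb E|\hat\mu(\xi)-\hat\rho(\xi)|\le M\Big(\frac4{p-1}\Big)^{D+2}n^{-1/p}.$$

*Proof.* Divide $[0,1)$ into intervals whose lengths are the mixture weights. Then $\rho$ is the image of Lebesgue measure on $[0,1)^{D+1}$ under a map $X$ which uses the first coordinate to select a cube and is affine in the others.

The function $f=e^{i\langle\xi,X\rangle}$ is a sum of $M$ terms. Each is a unimodular constant times a product of $D+1$ one-variable functions of the form $\mathbf 1_I(u)e^{isu}$, with $I$ an interval. The $h$-th Fourier coefficient of such a factor has modulus at most $\min\big(1,(\pi|h-s/2\pi|)^{-1}\big)$. The sum of the $p$-th powers is at most $4/(p-1)$, whatever the value of $s$. Hence the Fourier coefficients $f_h$ of $f$ satisfy
$$\|(f_h)\|_{\ell^p}\le M\big(4/(p-1)\big)^{D+1}.$$

Take $v,\omega$ independent and uniform on the torus, and put $x_j=X(v+j\omega\bmod1)$. Let $D_n(s)=\frac1n\sum_{j\le n}e^{2\pi ijs}$. Parseval's identity in $v$ gives
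$$\mathbb E_v|\hat\mu(\xi)-\hat\rho(\xi)|\le\Big(\sum_{h\ne0}|f_hD_n(h\cdot\omega)|^2\Big)^{1/2}\le\Big(\sum_{h\ne0}|f_hD_n(h\cdot\omega)|^p\Big)^{1/p}.$$
For $h\neq0$, the number $h\cdot\omega$ is uniform modulo 1. The bound $|D_n(s)|\le\min(1,1/(2n|s|))$ on $[-\frac12,\frac12]$ gives $\int_0^1|D_n|^p\le2/((p-1)n)$. Now average over $\omega$ and apply Jensen's inequality. ∎

For the rest of this section, put $m=\lceil\sqrt{\alpha/\log\alpha}\,\rceil$ and $R=L^{3/2}$. Note that $md\le L$.

**Lemma C.** *If $\alpha\ge C$, there is a mixture $\rho$ of $M\le(Cme^{4\alpha/m})^d$ $md$-cubes, supported in $\{|x|\le R\}$, with*
$$\mathbb E\int_{1/n}^n\big|\hat\rho(t\theta)-e^{-t^2/2}\big|\frac{dt}t\le\frac{CL}n.$$

*Proof.* Let $U$ be uniform on $[-1,1]$, and let $Y$ be the length of an independent standard Gaussian vector in $\mathbb R^3$. A coordinate of a uniform point on $\mathbb S^2$ is distributed as $U$, so $UY$ is standard normal. With independent copies $U_{lj},Y_{lj}$ and independent Haar orthogonal matrices $O_l$, it follows that
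$$\frac1{\sqrt m}\sum_{l=1}^m\sum_{j=1}^dU_{lj}Y_{lj}O_le_j$$
has law $\gamma$. Given $\tau=(O_l,Y_{lj})_{l,j}$, its law is an $md$-cube $\rho_\tau$.

*High frequencies.* Writing $g=|g|\theta$ and using $\mathbb E|g|^{-d/2}\ge d^{-d/4}$, we get
$$\mathbb E\prod_{j=1}^d|\theta_j|^{-1/2}\le d^{d/4}\big(\mathbb E|Z|^{-1/2}\big)^d.$$
The transform $\hat\rho_\tau(\xi)$ is the product of the $md$ factors $(\sin s)/s$ with $s=Y_{lj}\langle O_le_j,\xi\rangle/\sqrt m$. Since $|(\sin s)/s|\le|s|^{-1/2}$, there is a universal $C_1\ge1$ with
$$\mathbb E_\tau|\hat\rho_\tau(\xi)|\le\big(C_1\sqrt{md}/|\xi|\big)^{md/2}.$$
Put $t_0=C_1\sqrt{md}\,e^{2\alpha/m}$, so that $2\sqrt L\le t_0\le n$. Then
$$I(\tau):=\mathbb E_\theta\int_{t_0}^n|\hat\rho_\tau(t\theta)|\frac{dt}t\quad\text{satisfies}\quad\mathbb EI(\tau)\le2e^{-\alpha d}=\frac2n.$$

*Choosing finitely many cubes.* Condition on the event that all $Y_{lj}\le L$, which has probability at least $1-1/n$. The parameter $\tau$ now ranges over a compact set, and each $\rho_\tau$ is supported in $\{|x|\le R\}$. The conditional mean of $I$ is at most $4/n$. The conditional mean $\rho_*$ of $\rho_\tau$ satisfies $\rho_*\le2\gamma$ and $|\hat\rho_*-\hat\gamma|\le2/n$.

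Let $J=\lceil4t_0^2\rceil$. Following Tchakaloff [T], apply Carathéodory's theorem to the continuous map which records $I(\tau)$ and all moments of $\rho_\tau$ of degree at most $2J$. This gives a convex combination $\rho=\sum_{l\le M}w_l\rho_{\tau_l}$ which has the moments of $\rho_*$ up to degree $2J$ and satisfies
$$\sum_lw_lI(\tau_l)\le\frac4n,\qquad M\le\binom{2J+d}d+1\le(Cme^{4\alpha/m})^d.$$
Since $e^{-t_0^2/2}\le1/n$, this settles the range $t_0\le t\le n$.

*Low frequencies.* For $t\le t_0$, Taylor's formula, the matching moments and $\rho_*\le2\gamma$ give
$$|\hat\rho(t\theta)-\hat\rho_*(t\theta)|\le4\,\frac{(t^2/2)^J}{J!}\le4(e/8)^J\le\frac4n.$$
Hence $|\hat\rho(t\theta)-e^{-t^2/2}|\le6/n$ in this range, and integrating completes the proof. ∎

*Proof of Theorem 5.* Apply Lemma B to this $\rho$, with $p=1+1/\alpha$, so that $n^{-1/p}\le e^d/n$. Let $F_\theta$ be the distribution function of $\mu_\theta$. Esseen's smoothing inequality [F, XVI.3] states that
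$$\|F_\theta-\Phi\|_\infty\le C\int_0^n\big|\hat\mu(t\theta)-e^{-t^2/2}\big|\frac{dt}t+\frac Cn.$$
The range $t\le1/n$ contributes at most $(R+1)/n$ to the integral. By the two lemmas, some realization of the points satisfies
$$\mathbb E_\theta\|F_\theta-\Phi\|_\infty\le\frac{CR}n\,(Cme^{4\alpha/m})^d(4\alpha)^{md+2}\le\eta,\qquad\eta:=\frac{e^{Cd\sqrt{\alpha\log\alpha}}}n.$$
This $\eta$ has the form required in the theorem. Fixed powers of $L=\alpha d$ can be absorbed into it by increasing $C$, and we do so below. For large $\alpha$ we still have $\eta\le n^{-1/2}$.

For $|s|>R$, the difference $|F_\theta(s)-\Phi(s)|$ is a Gaussian tail. Therefore
$$\mathbb E\int(1+|s|)\,|F_\theta(s)-\Phi(s)|\,ds\le\eta.$$
This gives $\mathbb EW_1(\mu_\theta,Z)\le\eta$. It also gives $\mathbb E|\langle(\Sigma-I)\theta,\theta\rangle|\le2\eta$, where $\Sigma=\frac1n\sum x_ix_i^T$.

It remains to normalize the data. For symmetric $Q$, Nelson's and Hölder's inequalities give
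$$\|Q\|_{op}\le\|\langle Qg,g\rangle\|_2\le9\,\mathbb E|\langle Qg,g\rangle|=9d\,\mathbb E|\langle Q\theta,\theta\rangle|.$$
So $\|\Sigma-I\|_{op}\le18d\eta\le\frac12$. Replace each $x_i$ by $\Sigma^{-1/2}x_i$. Every projection moves by at most $\|I-\Sigma^{1/2}\|_{op}\le18d\eta$ in $W_1$, so the distance bound persists. The new points have second-moment matrix $I$ and length at most $2R$.

Their projections satisfy $|\int s^4d\mu_\theta-3|\le32R^3W_1(\mu_\theta,Z)+1/n$. Since $\mathbb E\langle x,\theta\rangle^4=3|x|^4/(d(d+2))$, we get $\frac1n\sum|x_i|^4\le d(d+2)+1$ for large $\alpha$. Hence $A^2\le2d+1\le3d$. ∎

## Why exponentially many points cannot reach $1/n$

**Theorem 6.** *If $n,d\ge C$, then*
$$\mathbb E\delta(\theta)\ge\frac{c\,\min(n,e^d)^{1/160}}{\sqrt d\;n^{1+2/d}}.$$

*Proof.* We may assume that $\varepsilon\le n^{-1/2}$. By Lemma A with $k=2$, the restriction $\mu'$ of $\mu$ to $\{|x|^2\le3d/2\}$ then has mass at least $\frac12$.

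Put $a=60n^{4/d}$. For finite positive measures, define
$$[\lambda_1,\lambda_2]:=\iint e^{-a|x-y|^2/2}d\lambda_1(x)\,d\lambda_2(y)=\mathbb E\,\hat\lambda_1(\sqrt a\,g)\overline{\hat\lambda_2(\sqrt a\,g)}.$$
This form is increasing in each argument. By (1),
$$\mathbb E|\hat\mu(\sqrt a\,g)|\le\varepsilon_1:=(1+\sqrt{ad})\varepsilon+n^{-2},\qquad\text{so}\qquad[\mu,\lambda_2]\le\varepsilon_1\lambda_2(\mathbb R^d).\tag{7}$$
Let $Q=\mathbb E|\hat\mu'(\sqrt a\,g)|^4$. The diagonal terms, Hölder's inequality and $|\hat\mu|\le1$ give
$$\frac1{4n}\le[\mu,\mu']\le\min\big(\varepsilon_1,\ \varepsilon_1^{3/4}Q^{1/4}\big).\tag{8}$$

We now show that $Q$ is much smaller than $\varepsilon_1$. The reason is that a signed sum of three data points is usually too long to lie near a fourth. Let $\lambda$ be the image of $(\mu')^{\otimes3}$ under $(x,y,z)\mapsto x+y-z$, so that $Q=[\mu',\lambda]$. Put
$$b=\tfrac1{10}\min(d,L),\qquad s=b/d,\qquad d\lambda_s(y)=e^{-s|y|^2/2}d\lambda(y).$$
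Replacing $\mu'$ by $\mu$ only increases the mass of $\lambda_s$. Using (1), $s\le\frac1{10}$ and $\varepsilon\le e^{-5b}$, we find
$$\lambda_s(\mathbb R^d)\le\mathbb E\big[\hat\mu^2\overline{\hat\mu}\,(\sqrt s\,g)\big]\le(1+3s)^{-d/2}+3(1+\sqrt b)\varepsilon\le7e^{-5b/4}.$$
On $\{|y|^2\le2d\}$ we have $\lambda\le e^b\lambda_s$. For other $y$, every atom $x$ of $\mu'$ satisfies $|x-y|^2\ge d/30$. So (7) gives
$$Q\le e^b[\mu,\lambda_s]+e^{-ad/60}\le7e^{-b/4}\varepsilon_1+n^{-2}\le11e^{-b/4}\varepsilon_1,$$
where the last step uses $\varepsilon_1\ge1/(4n)$. Substituting in (8) yields $\varepsilon_1\ge e^{b/16}/(8n)$. For $n\ge16$ the term $n^{-2}$ is at most half of this bound, and the theorem follows. ∎

## Summary

With $\alpha=(\log n)/d$, we have shown:

- $\Delta\ge c\,n^{-1/2-C/\log(1/\alpha)}$ when $n\ge2$ and $\alpha\le c$;
- $\Delta\le Cn^{-1/2}(1+\log n/\log2d)^{-1/4}$ when $n\ge2$;
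- $\Delta\le n^{-1+C\sqrt{(\log\alpha)/\alpha}}$ when $\alpha\ge C$;
- $\Delta\ge c\,d^{-1/2}e^{-2\alpha}\,n^{-1+\min(1,1/\alpha)/160}$ when $n,d\ge C$.

*Proof of Theorem 1.* If $\log n=O(\log2d)$, then $d\to\infty$ and $\log n/\log(1/\alpha)$ stays bounded. The first two estimates then give $\Delta\asymp n^{-1/2}$. Otherwise, the second gives $\sqrt n\,\Delta\to0$ along a subsequence. This proves part 1, and the same two estimates prove part 2.

If $\alpha\to\infty$, the third estimate and (2) give $\Delta=n^{-1+o(1)}$, attained by the normalized data of Theorem 5. Otherwise $\alpha$ has a finite limit along some subsequence. If that limit is zero, part 2 applies. If it is positive, the fourth estimate gives $\Delta\ge n^{-1+\beta}$ eventually along the subsequence, for some $\beta>0$. This proves part 3. ∎

**Remark.** The gain in Theorem 5 is invisible in mean square when $d\to\infty$. For $n\ge4$ and $a=n^{4/d}$, the diagonal terms give $\|\hat\mu(\sqrt a\,g)\|_2\ge n^{-1/2}$, while $\|\hat\gamma(\sqrt a\,g)\|_2\le1/n$. The pointwise bound preceding (1) then gives, for every data set,
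$$\sup_\theta\delta(\theta)\cdot\mathbb E\delta(\theta)\ge\mathbb E\delta(\theta)^2\ge\frac1{16\,d\,n^{1+4/d}}.$$
So when $d\to\infty$, data whose mean distance is $n^{-1+o(1)}$ must also have a projection at distance $n^{-o(1)}$ from Gaussian.

Two questions remain open. We have not found the exact exponent when $\log n\sim\alpha d$, or decided whether it equals $1/2$ for small positive $\alpha$. Nor do we know whether the last assertion of Theorem 3 holds throughout the range $\log n=o(d)$.
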